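# Nearly sharp complexity bounds for sparse solutions of linear complementarity problems of $H_+$-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** For an $M$-matrix, every negative entry of $q$ marks an index in the support of the solution of the linear complementarity problem (LCP). This test underlies $q$-dependent preconditioners and local solvers, but it fails for $H_+$-matrices. We determine what the failure costs. Let $A$ be an $H_+$-matrix with unit diagonal and $\|\langle A\rangle^{-1}\|_1\le\kappa$, and let the columns indexed by the support contain at most $s$ nonzeros. An algorithm receives $s$, $\kappa$, the list of negative entries of $q$, and access to the data without preprocessing. We count exact arithmetic operations and seek bounds independent of the order of $A$. If $A$ is column diagonally dominant, the exact solution can be found after reading at most $2s$ entries of $A$. If $A$ is symmetric and $\kappa=s^\nu$ with fixed $\nu\ge16$, the optimal cost is $s^{\log_2\nu+O(1)}$. The upper bound is attained by a deterministic exact method, and the lower bound holds even for randomized methods of constant relative accuracy. For general $H_+$-matrices with $s\ge9\log_2\kappa$, the optimal cost at constant accuracy is $\kappa s$ up to logarithmic factors, and a modulus-based relaxation attains it.

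**Keywords:** linear complementarity problem; $H_+$-matrix; sparse solution; modulus-based method; preconditioner; lower bound

## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem asks for a vector $z$ with

$$z\ge0,\qquad v:=Az+q\ge0,\qquad z^\top v=0. \tag{1.1}$$

For $H_+$-matrices, standard solvers include the modulus-based splitting methods of Bai [1] and the variant of Wu and Li [2],

$$(\Omega+M)z^{j+1}=Nz^j+|(A-\Omega)z^j+q|-q,\qquad A=M-N, \tag{1.2}$$

where $\Omega$ is a positive diagonal matrix. A sweep of (1.2) treats all $n$ components. When the solution $z^*$ is sparse, one would like to pay only for its support.

For an $M$-matrix this is possible because of the sign test

$$q_i<0\ \Longrightarrow\ z_i^*>0. \tag{1.3}$$

Chandrasekaran's method [3] applies the test repeatedly and reads only the columns indexed by the support. Dai et al. [4] built a preconditioner from the indices in (1.3). Yu, Yuan and Zhang [5] used the same indices for $H_+$-matrices in order to accelerate (1.2). For this class, however, (1.3) is false, and their preconditioner need not preserve the solution (Example 6.1). Their work therefore raises a basic question: how much does $q$ reveal about the support when $A$ is an $H_+$-matrix, and how cheaply can that information be used?

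Solvers whose cost is independent of $n$ have been studied extensively for PageRank [6,7]. Martínez-Rubio, Wirth and Pokutta [8] solve (1.1) exactly for symmetric $M$-matrices in time polynomial in the number of nonzeros in the columns of the support. More recent algorithms for PageRank appear in [9–11]. All of these concern $M$-matrices.

Less is known when the off-diagonal entries have both signs. The pivoting method of Pang and Chandrasekaran [12] covers every $H_+$-matrix, but it needs a vector $x>0$ with $\langle A\rangle x>0$, which in general depends on the whole matrix. For greedy and homotopy methods in sparse convex minimization [13,14], the bound on the number of coordinates used grows linearly with a restricted condition number.

In this paper we give upper and lower bounds in terms of the parameters $s$ and $\kappa$ of the abstract, in the model described in Section 2.

| $H_+$-matrix with unit diagonal | Deterministic upper bound | Lower bound for all algorithms |
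|---|---|---|
| column diagonally dominant | $2s$ entries read, $O(s^4)$ operations, exact | — |
| symmetric, $\kappa=s^\nu$, fixed $\nu\ge16$ | $s^{\log_2\nu+O(1)}$, exact | $\Omega(s^{\log_2\nu-4})$ |
| general | $O(\kappa s\log^2(\kappa s/\varepsilon))$, relative error $\varepsilon$ | $\Omega(\kappa s/\log^2\kappa)$ if $s\ge9\log_2\kappa$ |

The second line is the main result. It replaces a factor $\kappa=s^\nu$ by $s^{\log_2\nu+O(1)}$ and shows that this exponent is correct up to an additive constant. In particular, a cost polynomial in $s$ and $\log\kappa$ is possible for $M$-matrices but impossible for symmetric $H_+$-matrices. The third line shows that, without symmetry, no preconditioner can substantially reduce the worst-case dependence on $\kappa$ once its construction is counted. To our knowledge these results are new.

Several tools are borrowed. The counters in Method 3.1 follow the primal–dual charging of Bar-Yehuda and Even [15]. Method 3.2 combines the push rule of [6] with continuation as in [14]. The expansion into walks is classical and is used for symmetric $H_+$-matrices in [16]. The new ingredients are a weighted substitute for (1.3), a recursion that computes suitable weights locally, and the hard instances.

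Section 2 fixes the notation and the cost model. The methods are stated in Section 3 and analyzed in Section 4. Section 5 compares them with arbitrary algorithms, Section 6 gives two examples, and Section 7 concludes.

## 2. Preliminaries

Inequalities, absolute values and positive parts $x_+$ are taken entrywise. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. We call $A$ an $H_+$-matrix if its diagonal $D$ is positive and $\langle A\rangle$ is a nonsingular $M$-matrix. Passing to $D^{-1/2}AD^{-1/2}$ and $D^{-1/2}q$ preserves symmetry and the support of the solution. We therefore assume that $A$ has unit diagonal, and write

$$A=I-J,\qquad B=|J|,\qquad C=\langle A\rangle=I-B.$$

Then $\rho(B)<1$ and $C^{-1}=\sum_{j\ge0}B^j\ge0$. Principal submatrices of $A$ are again $H_+$-matrices.

**Lemma 2.1** ([12]; see also [17, Section 4.8]). *An LCP with an $H_+$-matrix of order $m$ has a unique solution, which can be computed in $O(m^3)$ arithmetic operations.*

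Let $d_j\ge1$ be the number of nonzeros in column $j$, and put $\operatorname{vol}(T)=\sum_{j\in T}d_j$. Let $S=\operatorname{supp}z^*$ and $Q=\{i:q_i<0\}$. We assume $Q\neq\emptyset$, since otherwise $z^*=0$. Throughout, the integer $s\ge2$ and the number $\kappa\ge2$ satisfy

$$\operatorname{vol}(S)\le s,\qquad \|C^{-1}\|_1\le\kappa. \tag{2.1}$$

Every $i\in Q$ has $(Az^*)_i>0$, so $|Q|\le s$.

**Cost model.** An algorithm receives $s$, $\kappa$ and the list $Q$. It may look up $q_j$ and $d_j$ at unit cost, and read the nonzeros of column $j$ at cost $d_j$. Arithmetic operations, square roots and comparisons are exact and have unit cost. The output is a list of nonzero components. No preprocessing of $A$ is free.

The remaining notation is for symmetric $A$. In that case $C$ is positive definite, $\|C^{-1}\|_2\le\kappa$, and we put $\|w\|_C=(w^\top Cw)^{1/2}$. For an index set $T$, let $G_T$ be $C_{TT}^{-1}$ padded with zeros, and define

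$$\Gamma_T(a)=(G_T)_{aa},\qquad \partial T=\{b\notin T:\ B_{bj}\neq0\text{ for some }j\in T\}.$$

For a fixed base index $a\in T$, let

$$\sigma(T)=1/\Gamma_T(a),\qquad u_T=\sigma(T)G_Te_a .$$

Then $u_T\ge0$, $(u_T)_a=1$, and

$$Cu_T=\sigma(T)e_a-f_T,\qquad \|u_T\|_C^2=\sigma(T), \tag{2.2}$$

where $f_T\ge0$ is supported on $\partial T$. An *excursion* is a walk $a,i_1,\dots,i_m,a$ with $m\ge1$ and all $i_j\neq a$. Its weight is the product of the entries of $B$ along it.

**Lemma 2.2.** *Let $A$ be symmetric and $a\in T\subseteq U$.*

1. *We have $0\le G_T\le G_U$ and $1\le\Gamma_T(a)\le\kappa$. If $\operatorname{supp}w\subseteq T$, then $w_a^2\le\Gamma_T(a)\|w\|_C^2$.*
2. *The excursions contained in $T$ have total weight $1-\sigma(T)$.*
3. *For every $b\in U\setminus T$,*
$$\frac{\sigma(T)}{\sigma(U)}\ge1+\frac{(f_T)_b^2\,\Gamma_U(b)}{\sigma(T)}. \tag{2.3}$$

*Proof.* Part 1 follows from the Neumann series, eigenvalue interlacing and the Cauchy–Schwarz inequality. For part 2, put $T'=T\setminus\{a\}$ and expand the Schur complement $\sigma(T)=1-B_{aT'}(I-B_{T'T'})^{-1}B_{T'a}$.

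For part 3, applying $G_U$ to (2.2) gives $\sigma(T)G_Ue_a=u_T+G_Uf_T$. Take inner products with $e_a$ and with $f_T$. Since $f_T^\top u_T=0$, we obtain

$$\frac{\sigma(T)}{\sigma(U)}=1+e_a^\top G_Uf_T=1+\frac{f_T^\top G_Uf_T}{\sigma(T)}.$$

Now use $G_U\ge0$ and $f_T\ge0$. $\square$

## 3. The WS and SMR methods

Call $z\ge0$ *admissible* if $v=Az+q$ satisfies $v_i\le0$ whenever $z_i>0$. Its *violation* is $g=(-v)_+$. Both methods rest on the following inequality.

**Lemma 3.1.** *Let $A$ be an $H_+$-matrix, let $z$ be admissible, and put $w=|z-z^*|$. Then*

$$(Cw)_i\le g_i\quad(i\in S),\qquad (Cw)_i\le-g_i\quad(i\notin S). \tag{3.1}$$

*Consequently, every $\pi\ge0$ satisfies*

$$\pi^\top Cw+\sum_{i\notin S}\pi_ig_i\le\sum_{i\in S}\pi_ig_i. \tag{3.2}$$

*Proof.* Admissibility gives $(Jz-q)_+=(z-v)_+=z+g$. Likewise $(Jz^*-q)_+=z^*$. Hence $|z+g-z^*|\le Bw$. The $i$th entry on the left is at least $w_i-g_i$, and it equals $w_i+g_i$ when $z_i^*=0$. This proves (3.1), and (3.2) follows by summation. $\square$

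Take $z=0$ and any $\pi>0$ with $C^\top\pi\ge0$. Then (3.2) says that *at least half of the negative part of $q$, weighted by $\pi$, lies on the support*. This is the form in which (1.3) survives for $H_+$-matrices.

**Method 3.1 (weighted sign method, WS).** *Start with $W=\emptyset$ and all counters $c_i=0$, and repeat the following steps.*

1. *Solve the LCP with data $(A_{WW},q_W)$ and extend its solution by zeros to a vector $z$.*
2. *Let $F=\{i:v_i<0\}$. If $F=\emptyset$, return $z$.*
3. *Choose weights $\pi_i>0$ for $i\in F$, and put $\tau=\min_{i\in F}(d_i-c_i)/(\pi_ig_i)$.*
4. *Increase $c_i$ by $\tau\pi_ig_i$ for each $i\in F$. Add to $W$ all indices with $c_i=d_i$.*

The vector $z$ in step 1 is admissible, and $F\cap W=\emptyset$. Each index of $F$ belongs to $Q$ or occurs in a column indexed by $W$. Thus $F$ can be found from those columns, and

$$|F|\le s+\operatorname{vol}(W). \tag{3.3}$$

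Unit weights suffice for column diagonally dominant matrices. Otherwise, suitable weights may depend on parts of $A$ that have not been read. For symmetric matrices we compute them by the next two algorithms.

Indices with $d_i>s$ lie outside $S$, so in the symmetric case we discard them whenever they are met. The remaining principal LCP has the same solution and still satisfies (2.1). We keep the original numbers $d_i$ in all volumes, and may thus assume $d_i\le s$ for every $i$. Put

$$k=3s,\qquad \gamma=8k^4,\qquad \delta=\frac1{8sk},\qquad r=\min\{l\in\mathbb Z_{\ge0}:\ \kappa\le s^{2^l}\}. \tag{3.4}$$

**Algorithm 1** (the sets $R_l(a)$). Set $R_0(a)=\{a\}$. Compute $R_{l+1}(a)$ as follows, with base index $a$.

- **Step 0:** Set $T=\{a\}$.
- **Step 1:** If $\partial T=\emptyset$, return $T$. Otherwise form $U=T\cup\bigcup_{b\in\partial T}R_l(b)$, reusing sets already computed in this call.
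- **Step 2:** Choose $j\in U\setminus T$ to maximize $\sigma(U\setminus\{j\})-\sigma(U)$.
- **Step 3:** If $\operatorname{vol}(T\cup\{j\})>k$, return $T$. Otherwise add $j$ to $T$ and go to Step 1.

**Algorithm 2** (weights for symmetric $A$). Perform Steps 0–2 for each $a\in F$, with base index $a$, and return $\pi=\sum_{a\in F}p^a$.

- **Step 0:** Set $T=\{a\}$.
- **Step 1:** While some $b\in\partial T$ satisfies $\gamma\,(f_T)_b^2\,\Gamma_{R_r(b)}(b)>\delta^2\sigma(T)$, replace $T$ by $T\cup R_r(b)$.
- **Step 2:** Set $p^a=u_T/\sqrt{\sigma(T)}$.

Our second method applies to every $H_+$-matrix. For $\eta>0$, call an index $i$ *settled* if

$$-v_i\le\tfrac32\eta d_i,\qquad\text{and also}\quad -v_i\ge\tfrac12\eta d_i\ \text{ if } z_i>0 .$$

**Method 3.2 (shifted modulus relaxation, SMR).** *Start with $z=0$ and $\eta=\max_{i\in Q}(-q_i/d_i)$. In each stage, halve $\eta$. Then, as long as there is an unsettled index $i$, set*

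$$z_i\leftarrow\tfrac12(y+|y|),\qquad y=z_i-v_i-\eta d_i, \tag{3.5}$$

*and update $v$ using column $i$.*

**Remark 3.1.** Formula (3.5) is one component of (1.2) with $\Omega=M=I$, applied to the shifted vector $q+\eta d$.

## 4. Convergence analysis

We first bound the growth of the set $W$.

**Lemma 4.1.** *Suppose that every iteration of the WS method performed so far has satisfied*

$$\sum_{i\in F\setminus S}\pi_ig_i\le\chi\sum_{i\in F\cap S}\pi_ig_i . \tag{4.1}$$

*Then $\operatorname{vol}(W\cup S)\le(1+\chi)s$. If (4.1) always holds, the method returns $z^*$ after at most $(1+\chi)s$ enlargements of $W$.*

*Proof.* We always have $c_i\le d_i$, with equality on $W$. Summing (4.1) with the multipliers $\tau$ gives

$$\operatorname{vol}(W\setminus S)\le\sum_{i\notin S}c_i\le\chi\sum_{i\in S}c_i\le\chi s .$$

Every iteration that does not return enlarges $W$. When $F=\emptyset$, the vector $z$ solves (1.1). $\square$

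**Theorem 4.1.** *Let $A$ be an $H_+$-matrix with unit diagonal and $\operatorname{vol}(S)\le s$. Suppose that some vector $x$, which need not be known, satisfies $1\le x_i\le\chi$ and $C^\top x\ge0$. Then the WS method with unit weights returns $z^*$. It reads at most $(1+\chi)s$ entries of $A$ and uses $O(\chi^4s^4)$ operations. In particular, if $A$ is weakly column diagonally dominant, at most $2s$ entries are read.*

*Proof.* Inequality (3.2) with $\pi=x$ implies (4.1) for unit weights. Only the columns indexed by $W$ are read, so Lemmas 4.1 and 2.1 give the bounds. Column dominance is the case $x=\mathbf 1$. $\square$

We turn to symmetric matrices. Define

$$\Gamma^*(a)=\max\{\Gamma_T(a):\ a\in T,\ \operatorname{vol}(T)\le k\}.$$

By Lemma 2.2,

$$w_b^2\le\Gamma^*(b)\|w\|_C^2\quad\text{for all }b,\qquad\text{whenever }\operatorname{vol}(\operatorname{supp}w)\le k. \tag{4.2}$$

Algorithm 1 approximates $\Gamma^*(a)$. Each level of its recursion multiplies the cost by about $k$ and essentially takes the square root of the approximation ratio.

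**Lemma 4.2.** *Let $\gamma_0=\kappa$ and $\gamma_{l+1}=(8k^3\gamma_l)^{1/2}$. The set $R_l(a)$ contains $a$, has volume at most $k$, is computed in $k^{l+O(1)}$ operations, and satisfies*

$$\Gamma^*(a)\le\gamma_l\,\Gamma_{R_l(a)}(a). \tag{4.3}$$

*Moreover, $\gamma_r\le\gamma$.*

*Proof.* The first two assertions follow from the construction. In a call at level $l+1$, every index $b$ used in Step 1 occurs in a column of the final set $T$. Hence there are at most $k$ recursive calls, and $|U|\le k+k^2$. The remaining work in the call is $k^{O(1)}$, which gives the cost bound. Also,

$$\gamma_r=8k^3\big(\kappa/(8k^3)\big)^{2^{-r}}\le8k^3s\le\gamma .$$

For $l=0$, (4.3) follows from Lemma 2.2. Assume it holds at level $l$ for all base indices. Let $T^*$ attain $\Gamma^*(a)$, and write $\sigma^*=\sigma(T^*)$ and $u^*=u_{T^*}$.

*Claim. If $T\subseteq T^*$ and $\sigma(T)>\gamma_{l+1}\sigma^*$, then Steps 1–3 add an index of $T^*$ to $T$.*

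Note that $\gamma_{l+1}\ge2k$. Evaluating $u_T^\top Cu^*$ in two ways with (2.2) gives

$$f_T^\top u^*=\sigma(T)-\sigma^*\ge\sigma(T)/2 .$$

Since $|T^*|\le k$, some $b\in\partial T$ has $(f_T)_bu^*_b\ge\sigma(T)/(2k)$. By (4.2) and the induction hypothesis,

$$(u^*_b)^2\le\Gamma^*(b)\sigma^*\le\gamma_l\Gamma_U(b)\sigma^* .$$

Therefore

$$\theta:=(f_T)_b^2\,\Gamma_U(b)\ge\frac{\sigma(T)^2}{4k^2\gamma_l\sigma^*}>2k\sigma^* .$$

As $\sigma(T)>2k\sigma^*$ too, (2.3) yields

$$\sigma(T)-\sigma(U)\ge\frac{\sigma(T)\,\theta}{\sigma(T)+\theta}>k\sigma^* . \tag{4.4}$$

By Lemma 2.2, the left side of (4.4) is the weight of the excursions that lie in $U$ but not in $T$. On the other hand, all excursions that leave $T^*$ have total weight

$$\sigma^*-\sigma(\{1,\dots,n\})<\sigma^* . \tag{4.5}$$

Thus the excursions in $U$ that visit $T^*\setminus T$ have weight greater than $(k-1)\sigma^*$. This set has at most $k-1$ elements. One of them is therefore visited by excursions in $U$ of total weight greater than $\sigma^*$.

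The quantity maximized in Step 2 is exactly the weight of the excursions in $U$ that visit $j$. Its maximum exceeds $\sigma^*$, so by (4.5) every maximizer belongs to $T^*$. The volume test in Step 3 is then passed, and the claim follows.

Initially $T=\{a\}\subseteq T^*$. The claim can apply only finitely often, so the algorithm reaches a set with $\sigma(T)\le\gamma_{l+1}\sigma^*$. Later additions cannot increase $\sigma(T)$. This proves (4.3) at level $l+1$. $\square$

The weights of Algorithm 2 need not satisfy $C\pi\ge0$. The next lemma shows that they come close enough when tested against sparse vectors.

**Lemma 4.3.** *Let $A$ be symmetric, and suppose that $\operatorname{vol}(W\cup S)\le k$ at the start of an iteration. Then Algorithm 2 uses $k^r(s\log_2\kappa)^{O(1)}$ operations, and its weights satisfy (4.1) with $\chi=2$.*

*Proof.* By (3.3), $|F|\le4s$. Fix $a\in F$. By (2.3), each enlargement in Step 1 multiplies $\Gamma_T(a)$ by at least $1+\delta^2/\gamma$. Since $1\le\Gamma_T(a)\le\kappa$, there are at most $2\gamma\delta^{-2}\ln\kappa$ enlargements, and each adds volume at most $k$. Together with Lemma 4.2, this gives the cost bound.

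When Step 1 ends, (4.3) shows that $(f_T)_b^2\,\Gamma^*(b)\le\delta^2\sigma(T)$ for all $b$. The vector $w=|z-z^*|$ is supported in $W\cup S$. Hence (4.2) gives $f_T^\top w\le k\delta\sqrt{\sigma(T)}\,\|w\|_C$. Since $p^a_a=\sigma(T)^{-1/2}$, it follows from (2.2) that

$$(p^a)^\top Cw\ge\frac{w_a}{p^a_a}-k\delta\|w\|_C . \tag{4.6}$$

We use (4.6) twice. First, summing over $a\in F$ gives

$$\pi^\top Cw\ge-4sk\delta\|w\|_C=-\tfrac12\|w\|_C . \tag{4.7}$$

Second, $\|p^a\|_C=1$, so the left side of (4.6) is at most $\|w\|_C$. Thus $w_a\le2p^a_a\|w\|_C\le2\pi_a\|w\|_C$ for $a\in F$. By (3.1),

$$\|w\|_C^2\le\sum_{a\in F\cap S}w_ag_a\le2\|w\|_C\sum_{a\in F\cap S}\pi_ag_a . \tag{4.8}$$

Combining (3.2), (4.7) and (4.8), we obtain

$$\sum_{a\in F\setminus S}\pi_ag_a\le\sum_{a\in F\cap S}\pi_ag_a+\tfrac12\|w\|_C\le2\sum_{a\in F\cap S}\pi_ag_a .\qquad\square$$

**Theorem 4.2.** *Let $A$ be a symmetric $H_+$-matrix with unit diagonal, and let (2.1) hold. The WS method with the weights of Algorithm 2 returns the exact solution in*

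$$(3s)^r\,(s\log_2\kappa)^{O(1)},\qquad r=\max\{0,\lceil\log_2\log_s\kappa\rceil\},$$

*operations, independently of $n$.*

*Proof.* Initially $\operatorname{vol}(W\cup S)\le s$. By Lemmas 4.3 and 4.1 and induction, (4.1) holds with $\chi=2$ and $\operatorname{vol}(W\cup S)\le3s=k$ in every iteration. So $z^*$ is returned after at most $3s$ enlargements. Lemmas 2.1 and 4.3 bound the cost of each iteration. $\square$

**Remark 4.1.** The proof needs only the weaker bound $\|C^{-1}\|_2=1/(1-\rho(B))\le\kappa$.

For general $H_+$-matrices we use the SMR method.

**Theorem 4.3.** *Let $A$ be an $H_+$-matrix with unit diagonal, let (2.1) hold, and let $0<\varepsilon<1$. After $j=\lceil\log_2(2\kappa^2s^2/\varepsilon)\rceil$ stages, the SMR method satisfies $\|z-z^*\|_1\le\varepsilon\|z^*\|_\infty$. Its total cost is $O(\kappa s\log^2(\kappa s/\varepsilon))$.*

*Proof.* Let $\pi=C^{-\top}\mathbf 1$, so that $1\le\pi_i\le\kappa$. If all indices are settled for a value $\eta$, as they are initially, then $z$ is admissible and (3.2) gives

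$$\|z-z^*\|_1\le\tfrac32\eta\kappa s,\qquad \pi^\top g\le3\eta\kappa s . \tag{4.9}$$

Consider a stage with parameter $\eta$, and put

$$\Delta=(Jz-q-\eta d)_+-z,\qquad \Phi=\pi^\top|\Delta| .$$

At its start all indices are settled for $2\eta$, so $g_i\ge\eta d_i$ on the support of $z$. It follows that $0\le\Delta\le g$, and (4.9) gives $\Phi\le6\eta\kappa s$.

A relaxation at $i$ changes $z_i$ by $\Delta_i$ and makes the $i$th entry of $\Delta$ zero. It increases each other $|\Delta_l|$ by at most $B_{li}|\Delta_i|$. Thus $\Phi$ decreases by at least $(C^\top\pi)_i|\Delta_i|=|\Delta_i|$.

Call the relaxation *long* if $|\Delta_i|\ge\eta d_i/2$. The sum of the $d_i$ over the long relaxations of a stage is at most $12\kappa s$. Any other relaxation of an unsettled index resets a positive $z_i$ to zero. The preceding relaxation at that index left $z_i$ positive, so it was long, and we charge the reset to it. Hence every stage ends, and $j$ stages process at most $24j\kappa s$ matrix entries.

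Only indices in $Q$ or in columns already read need to be stored. A search tree for these indices and a heap ordered by $-v_i/d_i$ add one logarithmic factor.

Finally, $|A|\le C^{-1}$ gives $-q_i\le(Az^*)_i\le\kappa s\|z^*\|_\infty$. The initial $\eta$ is at most this number, and (4.9) gives the error bound. $\square$

## 5. Comparison theorems with arbitrary algorithms

We now show that no method improves substantially on Theorems 4.2 and 4.3. For this purpose we allow stronger access to the data. A *probe* at $i$ returns $q_i$ and the whole of row $i$ and column $i$, and all computation is free.

A *rough solver* for a class of problems is a possibly randomized algorithm that, on each problem in the class, returns with probability at least $1/2$ a vector $z$ with

$$\|z-z^*\|_\infty<\tfrac12\|z^*\|_\infty .$$

We bound its worst-case number of probes, and hence its cost in the model of Section 2. The following is a standard counting argument.

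**Lemma 5.1.** *Let $mN$ disjoint pairs of indices be divided into $m$ groups of $N\ge12$ pairs. For each choice $\omega$ of one pair per group, modify a fixed matrix in a prescribed way in the entries joining the two indices of each chosen pair. Let $q$ be fixed. An algorithm that identifies every $\omega$ with probability at least $1/2$ needs at least $mN/12$ probes.*

*Proof.* Suppose that $L$ probes suffice. Fix the random choices so that the algorithm succeeds for at least $N^m/2$ choices of $\omega$, and append $m$ probes at the pairs it outputs.

Call a probe a *hit* if it is the first to touch the chosen pair of its group. A successful run has $m$ hits. By induction on time, the times of the hits determine all probes and answers, and hence $\omega$. Therefore

$$N^m/2\le\binom{L+m}{m}\le\big(e(L+m)/m\big)^m .$$

This gives $L\ge m(N/6-1)\ge mN/12$. $\square$

**Theorem 5.1.** *Let $h\ge1$ be an integer, $s\ge60h$ and $\kappa\ge s^{2^{h+3}}$. Every rough solver for symmetric $H_+$-matrices with unit diagonal satisfying (2.1) needs at least $\frac1{12}\big(\frac{s}{6h}\big)^h$ probes.*

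*Proof.* Put $b=\lfloor s/(5h)\rfloor$, so that $b\ge12$ and $b\ge s/(6h)$. Define

$$\mu_l=s^{-2^{l+1}}\ \ (0\le l\le h),\qquad \mu_{h+1}=1,\qquad t_l=\sqrt{\mu_l(1-\mu_{l-1})}\ \ (1\le l\le h+1).$$

The indices are the vertices of a complete $b$-ary tree with levels $0,\dots,h$, together with one partner for each leaf. Choose a leaf $\omega$. The symmetric matrix $A$ has unit diagonal and the following nonzero off-diagonal entries:

- $-t_l$ between a vertex at level $l$ and its parent;
- $+\mu_l$ between any two siblings at level $l$;
- $-t_{h+1}$ between $\omega$ and its partner.

Let $q$ be $-1$ at the root and zero elsewhere. The *path* consists of the vertices from the root to $\omega$, followed by the partner of $\omega$. We number its vertices $0,\dots,h+1$.

*The comparison matrix.* Split an arbitrary vector into its part $x$ on the path and its part $\xi$ off the path. Put

$$y_0=\sqrt{\mu_0}\,x_0,\qquad y_l=\sqrt{\mu_l}\,x_l-\sqrt{1-\mu_{l-1}}\,x_{l-1}\ \ (1\le l\le h+1),\qquad Y=\|y\|_2 .$$

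The quadratic form of the path block of $C$ is $\sum_lx_l^2-2\sum_lt_lx_{l-1}x_l=Y^2$.

Let $X_l=s^{2^{l+1}-1}$. Then $|x_0|\le X_0Y$, and $|x_l|/X_l\le(|x_{l-1}|+Y)/X_{l-1}$ for $1\le l\le h$. Since $\sum_l1/X_l\le1$, we obtain

$$|x_l|\le2X_lY\quad(l\le h),\qquad |x_{h+1}|\le3X_hY. \tag{5.1}$$

The only other vertices adjacent to the path are the siblings of its vertices. For such a sibling at level $l$, the corresponding entry of $Bx$ has absolute value at most

$$t_l|x_{l-1}|+\mu_l|x_l|\le4Y/s .$$

There are fewer than $bh\le s/5$ of these siblings. So the part of $Bx$ off the path has Euclidean norm at most $4Y/\sqrt{5s}\le Y/4$. Every row of $B$ indexed by a vertex off the path has sum at most $2b/s^2\le1/2$. Thus the full quadratic form of $C$ is at least

$$Y^2-\tfrac12Y\|\xi\|_2+\tfrac12\|\xi\|_2^2\ \ge\ \tfrac34Y^2+\tfrac14\|\xi\|_2^2 . \tag{5.2}$$

By (5.1),

$$\|x\|_2^2\le9(h+2)X_h^2Y^2\le\tfrac34s^{2^{h+2}}Y^2 .$$

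Hence $\lambda_{\min}(C)\ge s^{-2^{h+2}}$, and $A$ is an $H_+$-matrix. Since $n\le3b^h\le s^h$, we also have $\|C^{-1}\|_1\le\sqrt n\,\|C^{-1}\|_2\le\kappa$.

*The solution.* On the path set $z_0=1/\mu_0$ and $z_l=t_lz_{l-1}/\mu_l$, and set $z=0$ elsewhere. Then

$$t_lz_{l-1}=\mu_lz_l\quad(1\le l\le h+1),\qquad t_{l+1}z_{l+1}=(1-\mu_l)z_l\quad(0\le l\le h).$$

These identities give $v=0$ on the path. At a sibling on level $l$, they give $v=-t_lz_{l-1}+\mu_lz_l=0$. All other entries of $v$ vanish as well. Thus $z=z^*$, and

$$\operatorname{vol}(S)=h(2b+1)+4\le5bh\le s .$$

The largest entry of $z^*$ is at $\omega$, and $z^*$ vanishes at all other leaves. A rough solver therefore identifies $\omega$. Apply Lemma 5.1 with $m=1$ and $N=b^h$. $\square$

**Corollary 5.1.** *Fix $\nu\ge16$, let $\kappa=s^\nu$, and let $s\to\infty$. For symmetric $H_+$-matrices with unit diagonal satisfying (2.1), the least worst-case cost of an exact solver, and also that of a rough solver, lies between*

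$$\Omega\big(s^{\log_2\nu-4}\big)\qquad\text{and}\qquad O\big(s^{\log_2\nu+c_0}\big).$$

*Here $c_0$ is an absolute constant, and the implied factors depend only on $\nu$. In particular, no solver for symmetric $H_+$-matrices has cost polynomial in $s$ and $\log\kappa$ independently of $n$.*

*Proof.* Use Theorem 4.2 with $r=\lceil\log_2\nu\rceil$ and Theorem 5.1 with $h=\lfloor\log_2\nu\rfloor-3$. For the last assertion, take $\nu$ arbitrarily large. $\square$

Without symmetry, a far smaller $\kappa$ suffices to hide the support.

**Theorem 5.2.** *Let $\kappa\ge192$ and $s\ge9\log_2\kappa$. Every rough solver for $H_+$-matrices with unit diagonal satisfying (2.1) needs $\Omega(\kappa s/\log^2\kappa)$ probes. This holds even if each row and column has at most three nonzeros and $\rho(B)=0$.*

*Proof.* Let $h\ge4$ be the largest integer with $3h2^h\le\kappa$. We first build one diagonal block. It has an index $u$ for every binary word of length $|u|\le h$, and a second index $\bar u$ for every nonempty such word. Write $u'$ for $u$ with its last bit changed. Choose a word $\omega$ of length $h$. The nonzero entries of $J$, with $c\in\{0,1\}$, are

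$$J(uc,u)=\tfrac12,\qquad J(\bar u,\overline{uc})=1,\qquad J(u',\bar u)=-2^{-|u|},\qquad J(\bar\omega,\omega)=2^h,$$

whenever the indices exist. Let $q$ be $-1$ at the empty word and zero elsewhere. Each row and column of $A$ has at most three nonzeros.

Call a word *marked* if it is a prefix of $\omega$. Order the indices in four groups:

1. $\bar u$ with $u$ unmarked, by decreasing length;
2. marked $u$, by increasing length;
3. $\bar u$ with $u$ marked, by decreasing length;
4. unmarked $u$, by increasing length.

In this order $J$ is strictly lower triangular. Hence $\rho(B)=0$ and $A$ is an $H_+$-matrix.

Set $z(u)=2^{-|u|}$ and $z(\bar u)=1$ for marked $u$, and $z=0$ elsewhere. At the sibling of a marked word, the two incoming terms cancel. The other rows are immediate, so $z=Jz-q$. Thus $z$ is the solution, and its support has volume at most $3(2h+1)\le9h$.

The column sums $\pi$ of $C^{-1}$ satisfy $\pi(j)=1+\sum_iB(i,j)\pi(i)$. Writing $\beta=\pi(\bar\omega)$, this recursion gives

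$$\pi(u)=\begin{cases}h+1-|u|,&u\text{ unmarked},\\ h+1-|u|+2^{|u|}\beta,&u\text{ marked},\end{cases}\qquad \pi(\bar u)=\sum_x\big(1+2^{-|x|}\pi(x')\big),$$

where $x$ ranges over the nonempty prefixes of $u$. For $u=\omega$, no $x'$ is marked, so $\beta\le2h$. For any $u$, at most one $x'$ is marked, so $\pi(\bar u)\le2h+\beta\le4h$. Therefore $\|C^{-1}\|_1\le3h2^h\le\kappa$.

Now take the direct sum of $m=\lfloor s/(9h)\rfloor\ge1$ blocks, each with its own word $\omega$. Then (2.1) holds and $\|z^*\|_\infty=1$. In each block, $z^*(\bar\omega)=1$ and $z^*(\bar u)=0$ for all other words $u$ of length $h$. A rough solver thus identifies all $m$ words. By Lemma 5.1 it needs at least $m2^h/12=\Omega(\kappa s/\log^2\kappa)$ probes. $\square$

In this range, Theorems 4.3 and 5.2 show that the SMR method is optimal up to logarithmic factors.

## 6. Examples

The following two examples are exact and illustrate the role of the hypotheses.

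**Example 6.1** (the sign test). For $0<\theta<1$, let

$$A=\begin{pmatrix}1&\theta\\ \theta&1\end{pmatrix},\qquad q=-\begin{pmatrix}1\\ \theta^2\end{pmatrix}.$$

Then $z^*=(1,0)^\top$ and $v^*=(0,\theta-\theta^2)^\top$, so (1.3) fails. The preconditioner of [5] is here $P=A$. Since $(Pv^*)_1>0$ and $z_1^*>0$, the vector $z^*$ does not solve the LCP with data $(PA,Pq)$.

The share of the negative part of $q$ that lies on $S$ is $1/(1+\theta^2)$, which tends to $1/2$ as $\theta\to1$. The fraction one half after Lemma 3.1 is therefore best possible.

**Example 6.2** (positive definiteness is not enough). In the construction of Theorem 5.1, take $h\ge4$, $b=2$ and $\mu_0=\dots=\mu_h=1/64$. The formula for $z^*$ is unchanged, and $\operatorname{vol}(S)=5h+4$.

In $A$ itself, the coupling from the path to the sibling at level $l$ is $-t_lx_{l-1}+\mu_lx_l=y_l/8$. The rows of $B$ off the path still have sums at most $1/2$. Thus (5.2) is now a lower bound for the quadratic form of $A$. By induction $|x_l|\le10^{l+1}Y$, and $\|A\|_2\le3$. Hence $A$ is positive definite with condition number $2^{O(h)}$.

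By Lemma 5.1, a rough solver needs $2^h/12$ probes on this family. For symmetric $H_+$-matrices with $s=O(h)$ and $\kappa=2^{O(h)}$, Theorem 4.2 needs only $2^{O(\log^2h)}$ operations. That theorem therefore does not extend to all positive definite matrices.

## 7. Conclusions

For $H_+$-matrices, the sign test behind $q$-dependent preconditioning holds in an averaged form, and the difficulty of a sparse problem lies in finding the weights of the average. Column diagonal dominance supplies the weights directly. In the model of Section 2, the optimal cost for symmetric matrices with $\kappa=s^\nu$ and fixed $\nu\ge16$ is $s^{\log_2\nu+O(1)}$. For general matrices with $s\ge9\log_2\kappa$, it is $\kappa s$ up to logarithmic factors at constant accuracy.

These are worst-case results in exact arithmetic. The polynomial factor in Theorem 4.2 is large, and we make no claim about practical speed. It remains open to determine the additive constant in Corollary 5.1, and to decide whether its lower bound holds for matrices with a bounded number of nonzeros per column.
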